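# Sparse Binary Zero-Sum Games Are as Hard as Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K\times K$ binary zero-sum game whose Nash equilibrium is unique, with supports of size $k$, can be solved exactly in time $K\log K\cdot k^{O(k)}$ (Auger et al., 2014). With unlimited computation, $K\,\mathrm{poly}(k,\log K)$ payoff queries suffice (Maiti et al., 2023). We give the first evidence that the running time cannot match this query bound. First, binary payoffs are no restriction: games with $L$-bit payoffs reduce to binary games, entry by entry, with uniqueness preserved and supports multiplied by $O(L)$. Second, a polynomial-time solver reading $K^{1+\gamma}\mathrm{poly}(k,\log K)$ entries would detect an $s$-sparse linear signal among $n$ arbitrarily correlated covariates from $n^\gamma\mathrm{poly}(s,\log n)$ observations. We know of no such detection algorithm for any $\gamma<1$. Third, if a noiseless variant of the light bulb problem requires time $n^{1+\Omega(1)}$, then every solver that is almost linear in $K$ needs a factor $2^{\Omega(k)}$.

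**Keywords:** Sparsity, zero-sum matrix games, sublinear algorithms, computational lower bounds.

## 1. Introduction

Large games often have equilibria that use few actions, and one would like to find these without reading the whole matrix. Auger et al. (2014) do so for binary payoffs in time $O(K\log K\cdot k^{3k})$, by truncating the approximate equilibrium given by a method such as that of Grigoriadis and Khachiyan (1995). This is sublinear only for $k$ up to order $\log K/\log\log K$. For real payoffs, the case $k=1$ takes time $O(K)$ (Dallant et al., 2024). For general $k$, Maiti et al. (2023) need only $Kk^5\,\mathrm{polylog}\,K$ queries, but they work with an auxiliary game indexed by all $k$-subsets of actions.

Is there an algorithm with running time $K\,\mathrm{poly}(k,\log K)$? The bound of Maiti et al. shows that counting queries cannot exclude one, and the best lower bound we know of is their $\Omega(Kk)$, for finding all equilibria. We answer negatively under either of two hardness hypotheses (Corollary 8 and Theorem 10). The first result applies even to solvers with arbitrary polynomial running time, as long as they read few entries. The reductions are unconditional. The lower bounds depend on the hypotheses, whose status is described in Section 2.2.

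Section 2 defines the problems and the reductions, Section 3 contains the proofs, and Section 4 discusses the results.

## 2. Problems and reductions

Below, $\mathbf 1$ is an all-ones vector and $\|\cdot\|$ is the Euclidean norm. As is usual for statistical reductions, ours may draw Gaussian variables and do arithmetic on real data. Game solvers only receive integers.

### 2.1. Matrix games and solvers

The row player maximizes $x^TMy$ and the column player minimizes it. A game is *$k$-sparse* if its Nash equilibrium (NE) is unique and both supports have size at most $k$.

A *binary solver* is a randomized algorithm that receives $K$ and $k$ and queries entries of $M\in\{0,1\}^{K\times K}$. If $M$ is $k$-sparse, it outputs the two supports with probability at least $2/3$. An *integer solver* does the same, with probability at least $0.6$, for integer entries in $[-2^L,2^L]$.

By stopping a solver when necessary, we assume that its time and query bounds hold on all inputs, and that it outputs sets of size at most $k$. Repeated queries are counted once.

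### 2.2. Two detection problems

**Sparse regression.** Let $n\ge25$, $s\ge1$ and $B\ge4n$ be integers. The input is a matrix $X\in\mathbb R^{\ell\times n}$ with columns of norm at most $B$, and a vector $Y\in\mathbb R^\ell$. A *regression test with $\ell$ observations* must, for every such $X$:

- accept with probability at least $0.9$ if $\|Y-X\beta\|\le B^{-7}$ for some $\beta$ with at most $s$ nonzero coordinates and $\|\beta\|_1\le B$;
- reject with probability at least $0.9$ if $Y$ is a standard Gaussian vector.

Exhaustive search gives a test with $O(s\log n)$ observations. Least squares gives a polynomial-time test with $2n$ observations: accept if $Y$ is within distance $1$ of the column space of $X$.

> **Hypothesis R$_\gamma$** ($0\le\gamma<1$). No regression test running in time $\mathrm{poly}(n,\log B)$ uses only $n^\gamma(s\log B)^{O(1)}$ observations.

The weakest version, R$_0$, says that detection has a superpolynomial computational–statistical gap for worst-case designs.

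For the corresponding prediction problem with correlated Gaussian covariates, Kelner et al. (2021, 2023) record that no efficient algorithm with $n^{1-\epsilon}f(s)$ samples is known, for any function $f$. Detection could be easier than prediction, but we know of no such algorithm for detection either. The published evidence against general algorithms reaches about $s^2$ samples (Buhai et al., 2024; Kelner et al., 2024). Random supports are easy (Chandrasekaran et al., 2025), whereas the support here is arbitrary.

**Cancelling rows.** Fix $h\ge3$. A *cancelling tuple* is a standard Gaussian vector of $\mathbb R^h$, projected on $\mathbf 1^\perp$ and rescaled so that its coordinates have variance $1$.

An algorithm has random access to a matrix with $n$ rows and $n^2$ columns. In the *null* case, all entries are independent standard Gaussians. In the *planted* case, a set $I$ of $h$ rows is drawn uniformly, and in each column the entries in $I$ are replaced by an independent cancelling tuple.

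> **Hypothesis C.** For some $h$ and some $\delta_0>0$, no algorithm running in time $O(n^{1+\delta_0})$ answers correctly with probability at least $0.9$ in both cases.

We formulate this hypothesis here. Two planted rows have correlation $-1/(h-1)$, so it is at least as strong as the corresponding assumption on the light bulb problem of L. Valiant (1988), which asks for one correlated pair among $n$ random vectors. The best methods we know search for such a pair, and take time $n^{1+\Omega(1)}$ (G. Valiant, 2015; Karppa et al., 2018).

### 2.3. The reductions

Algorithm 1 replaces each payoff by a small binary game. These small games have different values but share an optimal strategy.

Let $w=(1,2,\dots,2^L)^T$ and $\lambda=2^{L+1}-1$. Let $D$ be the $(L+1)\times L$ matrix with columns $2e_t-e_{t+1}$, $0\le t<L$. These columns form a basis of $w^\perp$. The symmetric integer matrix
$$E=\mathbf 1e_0^T+e_0\mathbf 1^T-\lambda e_0e_0^T$$
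satisfies $Ew=\mathbf 1$. Hence $E-\mathbf 1\mathbf 1^T/\lambda=DCD^T$ for a rational matrix $C$ depending only on $L$.

---
**Algorithm 1** BINARIZE.

*Input:* an integer matrix $M$ with entries in $[-2^L,2^L]$.

1. For each $(i,j)$, draw an $L\times L$ matrix $R_{ij}$ with independent entries, uniform in $\{0,\dots,20\}$. Replace $M_{ij}$ by the block
$$G_{ij}=M_{ij}E+D\big(R_{ij}-\lfloor M_{ij}C\rfloor\big)D^T+191\cdot\mathbf 1\mathbf 1^T,$$
where the floor is taken entrywise.
2. Let $q=383$, a prime, and let $\Pi$ be the $q\times q$ cyclic shift. Replace each entry $g$ of $G$ by $\Pi^r(\mathrm{Id}+\Pi+\dots+\Pi^{g-1})$, with a fresh uniform $r\in\mathbb Z/q\mathbb Z$.

*Output:* the resulting matrix $\widehat M$.

---

Algorithm 2 hides $Y$ among Gaussian decoys and checks whether a solver pays attention to it. It uses the parameters
$$N=4n,\qquad \epsilon=B^{-3},\qquad \eta=B^{-5},\qquad W=B^{10},\qquad L=\lceil37\log_2B\rceil .$$
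Let $\mathcal A$ be an integer solver for $3N\times3N$ games, with this $L$ and $k=2s+3$, making at most $Q\ge1$ queries. Put
$$T=\lceil20s\log_2N\rceil,\qquad m=\lceil100TQ/N\rceil,\qquad d=\lceil4(m+3)\ln(3N)\rceil .$$
The *features* are the $2n$ signed columns of $X$.

---
**Algorithm 2** GAMETEST.

*Input:* $(X,Y)$ with $2dT$ observations.

Give each feature $f$ the multiplicity $\rho_f=1$. Repeat steps 1–5 for $T$ rounds, then reject.

1. Take $d$ unused observations, and attach vectors $u_i\in\mathbb R^d$ to three groups of $N$ rows.
   - *Feature rows:* $\rho_f$ copies of each feature $f$, restricted to these observations, padded with zero vectors.
   - *Label rows:* a uniformly chosen row $i_1$ gets the restriction of $-Y$. The others, called decoys, get independent standard Gaussian vectors.
   - *Spare rows:* zero vectors.
2. With $d$ further observations, define the columns, their vectors $v_j$ and the index $j_1$ in the same way.
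3. Set $A_{ij}=\langle u_i,v_j\rangle+P_{ij}$, where
$$P_{ij}=\begin{cases}\epsilon\,(1_{i=i_1}-1_{j=j_1})&\text{if $i$ and $j$ are both labels,}\\ \eta&\text{if only $i$ is a label,}\\ -\eta&\text{if only $j$ is a label,}\\ 0&\text{otherwise.}\end{cases}$$
4. Run $\mathcal A$ on $M=\lfloor WA\rfloor$, clipped to $[-2^L,2^L]$. **Accept** if row $i_1$ or column $j_1$ receives at least $m$ queries.
5. Let $Q_f$ be the number of queries in the row copies of $f$, plus the number in its column copies. Double $\rho_f$ whenever $Q_f\ge m\rho_f$.

---

Step 5 borrows the reweighting idea of Clarkson (1995). It increases $\sum_f\rho_f$ by at most $2Q/m$ per round. The total therefore stays below $N/2+N/50$, and step 1 is always possible.

## 3. Analysis

Section 3.1 recalls two standard facts, and Section 3.2 analyzes Algorithm 1. Sections 3.3 and 3.4 study one round of Algorithm 2, without and with a signal. Sections 3.5 and 3.6 derive the lower bounds.

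### 3.1. Supports of unique equilibria

**Lemma 1** *A real matrix $M$ has a unique NE, with supports $I$ and $J$, if and only if there are a number $v$ and nonzero vectors $x,y\ge0$, with supports $I,J$, such that $M^\circ=M-v\mathbf 1\mathbf 1^T$ satisfies:*

*(i) $x^TM^\circ$ is zero on $J$ and positive elsewhere, and $M^\circ y$ is zero on $I$ and negative elsewhere;*

*(ii) the submatrix $M^\circ_{IJ}$ is square, with a one-dimensional kernel.*

**Proof** Under (i), the normalized vectors $x,y$ are optimal and the value is $v$. Any optimal $y'$ satisfies $M^\circ y'\le0$ and $x^TM^\circ y'=0$. So $y'$ is supported on $J$ and lies in the kernel of $M^\circ_{IJ}$. By (ii), it is proportional to $y$. The argument for rows is the same.

Conversely, a unique NE satisfies (i) by strict complementarity (Auger et al., 2014, Corollary 3). If $z$ is in the kernel of $M^\circ_{IJ}$, then $y+tz$, normalized, is optimal for small $t$. So $z$ is proportional to $y$. The left kernel is likewise a line, and therefore $|I|=|J|$. ∎

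The next bound is the counting argument of Odlyzko (1988).

**Lemma 2** *Consider a square complex matrix with independent entries, none of which takes any given value with probability above $1/a$, where $a>1$. It is singular with probability at most $1/(a-1)$.*

**Proof** Let $r$ be its order. On the span of the first $i-1$ rows, some $i-1$ coordinates determine all the others. Row $i$ thus lies in this span with probability at most $a^{-(r-i+1)}$. Sum over $i$. ∎

### 3.2. Binary payoffs are no restriction

Abbott et al. (2005) reduce general-sum games to win-lose games. Here we need a reduction that stays zero-sum, keeps the NE unique and sparse, and works one entry at a time.

**Theorem 3** *Let $b=383(L+1)$. Algorithm 1 replaces each entry of $M$ by a binary $b\times b$ block, computed from that entry and fresh randomness in time $\mathrm{poly}(L)$. If $M$ has a unique NE with supports $I,J$, then with probability at least $0.94$ the NE of $\widehat M$ is unique, and its supports consist of the $b|I|$ rows and $b|J|$ columns that replace $I$ and $J$.*

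**Proof** Put $S_{ij}=R_{ij}+M_{ij}C-\lfloor M_{ij}C\rfloor$, whose entries lie in $[0,21)$. Then
$$G_{ij}=(M_{ij}/\lambda+191)\mathbf 1\mathbf 1^T+DS_{ij}D^T .$$
Each row of $D$ has $\ell_1$-norm at most $3$, and $|M_{ij}|\le\lambda$. So the entries of $G$ are integers in $[1,381]$, and $\widehat M$ is binary.

*First step.* Take $x,y,v$ from Lemma 1 and set $v'=v/\lambda+191$. The matrix $G^\circ=G-v'\mathbf 1\mathbf 1^T$ has blocks
$$(M^\circ_{ij}/\lambda)\mathbf 1\mathbf 1^T+DS_{ij}D^T .$$
Since $D^Tw=0$ and $\mathbf 1^Tw=\lambda$, condition (i) holds for $G^\circ$ with the vectors $x\otimes w$ and $y\otimes w$.

By Lemma 2, the block matrix $S=(S_{ij})_{i\in I,j\in J}$ is invertible except with probability $1/20$. Suppose it is, and let $(z_j)_{j\in J}$ be in the kernel of the support submatrix of $G^\circ$. Multiplying block row $i$ by $w^T$ gives
$$\sum_{j\in J}M^\circ_{ij}\,\mathbf 1^Tz_j=0\qquad(i\in I).\tag{1}$$
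Block row $i$ therefore reduces to $D\sum_jS_{ij}D^Tz_j=0$. Since $D$ is injective and $S$ is invertible, $D^Tz_j=0$, that is, $z_j=c_jw$. By (1), $(c_j)$ is proportional to $y$. So (ii) holds for $G^\circ$.

*Second step.* The block replacing $g$ has $g$ ones in each row and column. Hence (i) holds for $\widehat M^\circ=\widehat M-(v'/q)\mathbf 1\mathbf 1^T$, with the vectors $x\otimes w\otimes\mathbf 1$ and $y\otimes w\otimes\mathbf 1$.

All its $q\times q$ blocks are circulant. In the Fourier basis, its support submatrix is thus a direct sum of matrices $H(\zeta)$, indexed by the $q$-th roots of unity. The matrix $H(1)$ is the support submatrix of $G^\circ$.

For $\zeta\ne1$, the entries of $H(\zeta)$ are $\zeta^r(1+\zeta+\dots+\zeta^{g-1})$. Given $G$, they are independent, and each is uniform on $q$ distinct values because $0<g<q$. By Lemma 2, $H(e^{2\pi i/q})$ is invertible except with probability $1/382$. The determinants for the other $\zeta\ne1$ are Galois conjugates of this one, so they are then nonzero too. This proves (ii) for $\widehat M^\circ$. The total failure probability is at most $1/20+1/382<0.06$. ∎

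Since $0.94\cdot2/3>0.6$, a binary solver with parameters $(bK,bk)$ gives an integer solver with parameters $(K,k)$ and no more queries. Each block is drawn when first accessed, and is then stored.

### 3.3. Without a signal, the solver cannot find the label

In Sections 3.3 and 3.4 we fix the multiplicities at the start of a round, and assume
$$m\le\frac{N}{100(s+2)^2}.\tag{2}$$

**Lemma 4** *If the $2d$ coordinates of $Y$ used in a round are independent standard Gaussians, that round accepts with probability at most $2Q/(mN)+\epsilon m+2/N^2$.*

**Proof** By symmetry, it suffices to prove half of this bound for row $i_1$.

Call the column vectors *separated* if every label vector is at distance at least $1$ from the span of any $m$ other column vectors. Each such squared distance is a $\chi^2$ variable with $r\ge d-m\ge d/2\ge8$ degrees of freedom. It is at most $1$ with probability at most $(e/r)^{r/2}\le e^{-d/4}$. So separation fails with probability at most $(3N)^{m+1}e^{-d/4}\le N^{-2}$. Fix separated column vectors, and fix $j_1$.

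For a set $S$ of at most $m$ columns, let $a_S$ be the shortest vector such that
$$\langle a_S,v_j\rangle=1_{\{j\text{ is a label}\}}\qquad(j\in S).$$
It exists, and $\|a_S\|\le m$. Indeed, for each label $j\in S$, let $\tilde v_j$ be the component of $v_j$ orthogonal to the other vectors of $S$. Then $\sum_j\tilde v_j/\|\tilde v_j\|^2$ is a solution, and each term has norm at most $1$.

Compare the round with a reference experiment in which the term $\epsilon1_{i=i_1}$ is removed from $P$. In that experiment, $i_1$ is independent of the matrix. At most $Q/m$ rows receive $m$ queries, so $i_1$ is one of them with probability at most $Q/(mN)$.

Now also fix $i_1$, the other row vectors and the coins of $\mathcal A$. The two experiments differ only in row $i_1$. Up to a known constant, the unrounded answer in column $j$ is $\langle u_{i_1},v_j\rangle$ in the reference experiment. In the actual one, $\epsilon$ is added when $j$ is a label.

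Suppose the columns in $S$ have been queried in this row, with $|S|<m$, and that $j$ comes next. Let $v_j^\perp$ be the component of $v_j$ orthogonal to their span. Given the previous answers, the next answer is Gaussian with variance $\|v_j^\perp\|^2$ in both experiments. The two means differ by
$$\epsilon\big(1_{\{j\text{ is a label}\}}-\langle a_S,v_j\rangle\big)=\epsilon\,\langle a_{S\cup\{j\}}-a_S,\;v_j^\perp\rangle .$$
Here we used that $a_S$ is the projection of $a_{S\cup\{j\}}$ on that span, so that their difference is a multiple of $v_j^\perp$. The conditional Kullback–Leibler divergence is therefore
$$\tfrac12\epsilon^2\big(\|a_{S\cup\{j\}}\|^2-\|a_S\|^2\big),$$
which also holds when $v_j^\perp=0$.

Over the first $m$ queries in the row, these terms telescope to at most $\epsilon^2m^2/2$. By the chain rule and Pinsker's inequality, the probabilities of reaching $m$ queries in the two experiments differ by at most $\epsilon m/2$. ∎

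### 3.4. With a signal, the solver must look at its support

Suppose now that $\|Y-X\beta\|\le B^{-7}$, with $\beta$ as in Section 2.2. Write $X\beta$ as a combination of at most $s$ features, with positive coefficients $\beta_f$. Call these features *relevant*.

We show that $M$ can be turned into a sparse game in many ways, each of which changes very few entries. Let $U$ consist of $i_1$ and one row copy of each relevant feature. Define a set $V$ of columns likewise, and let $p=|U|=|V|\le s+1$. Let $U'$ be any $p+1$ spare rows, and $V'$ any $p+1$ spare columns.

**Lemma 5** *Assume that all decoy vectors have norm at most $B$. By changing $M$ only on*
$$(U\times V')\cup(U'\times V)\cup(U'\times V'),\tag{3}$$
*one obtains an integer game with entries in $[-2^L,2^L]$ whose NE is unique, with supports $U\cup U'$ and $V\cup V'$.*

**Proof** Define $x$ by giving weight $W$ to $i_1$, weight $\lceil W\beta_f\rceil$ to the chosen copy of each relevant $f$, and weight $1$ to each row of $U'$. Define $y$ likewise. The weights other than that of $i_1$ sum to at most $2B^{11}$, so $\|x\|_1\le3B^{11}$. Moreover,
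$$\Big\|\sum_ix_iu_i\Big\|\le WB^{-7}+sB\le2B^3 .$$
Since $\|Y\|\le B^2+1$, all entries of $\lfloor WA\rfloor$ are at most $3B^{14}$ in absolute value, and no clipping occurs.

Let $j\notin V\cup V'$, so that $\|v_j\|\le B$. If $j$ is not a label, then $x^TPe_j=W\eta=B^5$. If $j$ is a decoy, then $x^TPe_j\ge W\epsilon-2B^{11}\eta\ge B^5$. In both cases,
$$x^TMe_j\ge W(B^5-2B^4)-\|x\|_1>0 .$$
Symmetrically, $e_i^TMy<0$ for $i\notin U\cup U'$. These inequalities involve no entry of (3).

It remains to choose the support submatrix. Set aside one row of $U'$ and one column of $V'$. Let $x',y'$ be the weights on the remaining $2p$ rows and columns, and put
$$Z'=\begin{pmatrix}M_{UV}&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix},\qquad
Z=\begin{pmatrix}Z'&-Z'y'\\-x'^TZ'&x'^TZ'y'\end{pmatrix}.$$
The matrix $Z'$ is invertible. So $Z$ has a one-dimensional kernel on each side, spanned by $(y',1)$ and by $(x',1)$. It agrees with $M$ on $U\times V$, and its entries are integers of absolute value at most $27B^{36}\le2^L$. Lemma 1 applies with $v=0$. ∎

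**Lemma 6** *With probability at least $1/2$, a round either accepts or doubles the multiplicity of a relevant feature.*

**Proof** For the analysis only, choose the copies in $U,V$ and the sets $U',V'$ uniformly and independently. The run of $\mathcal A$ on $M$ does not depend on these choices.

By (2), $d\le B^2/10$. A decoy has norm above $B$ with probability at most $2^{d/2}e^{-B^2/4}$. So the assumption of Lemma 5 holds with probability at least $0.99$. When it holds, run $\mathcal A$ with the same coins on the modified game, and call it a *success* if this run outputs the supports. Success has probability at least $0.99\cdot0.6>0.59$.

Now fix a run on $M$ that does not accept and doubles no relevant feature. Then $i_1$ and $j_1$ each receive fewer than $m$ queries, and $Q_f/\rho_f<m$ for each relevant $f$. A given spare row or column is chosen with probability at most $(s+2)/N$. By (2) and $Q\le mN/100$, the expected number of queries that fall in (3) is at most
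$$\frac{s+2}{N}\,(s+2)m+Q\Big(\frac{s+2}{N}\Big)^2\le0.02 .$$
If no query falls in (3), the two runs coincide. Their output is then correct only if the fixed run on $M$ names the random set $U'$, which has probability at most $1/N\le0.01$.

Such runs thus contribute at most $0.03$ to the probability of success. The remaining runs have probability at least $0.56$. ∎

### 3.5. Application to polynomial-time solvers

**Theorem 7** *Under (2), Algorithm 2 is a regression test with $2dT$ observations.*

**Proof** Let $Y$ be standard Gaussian. Each round uses fresh coordinates, which are independent of the current multiplicities. We have $TQ\le mN/100$, hence $T\le N^2/10^4$. By Lemma 4, the test accepts with probability at most
$$T\big(2Q/(mN)+\epsilon m+2/N^2\big)<0.1 .$$

Suppose instead that there is a signal. Multiplicities never exceed $N$, so relevant features are doubled at most $s\log_2N\le T/20$ times in total. By Lemma 6, which holds conditionally on the past, the test rejects with probability at most $\Pr[\mathrm{Bin}(T,1/2)\le T/20]<0.1$. ∎

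**Corollary 8** *Let $0\le\gamma<1$. Suppose that a polynomial-time binary solver makes $K^{1+\gamma}(k\log K)^{O(1)}$ queries. Then there is a polynomial-time regression test with $n^\gamma(s\log B)^{O(1)}$ observations. Under Hypothesis R$_\gamma$, no such solver exists.*

**Proof** Apply Theorem 3, with $K=O(n\log B)$ and $k=O(s\log B)$. This gives an integer solver with $Q=n^{1+\gamma}(s\log B)^{O(1)}$. Thus $m$ and $2dT$ are at most $n^\gamma(s\log B)^{O(1)}$. If (2) holds, use Theorem 7. Otherwise $n<25(s+2)^2m$, and least squares already meets the bound. ∎

In particular, R$_0$ excludes running time $K\,\mathrm{poly}(k,\log K)$. If R$_\gamma$ holds for all $\gamma<1$, then no polynomial-time solver reads only $K^{2-\delta}\mathrm{poly}(k)$ entries, for any $\delta>0$.

The very small noise in our definition of a test is not essential.

**Corollary 9** *Fix $\sigma\in(0,1)$. Let $(\Sigma,\beta)$ be drawn from a polynomial-time samplable distribution, with $\Sigma_{ii}\le1$, $\beta$ as in Section 2.2, and $\beta^T\Sigma\beta=1-\sigma^2$. Let $X$ have independent $N(0,\Sigma)$ rows, and let $\xi$ be an independent standard Gaussian vector. A solver as in Corollary 8 gives, for large $n$, a polynomial-time algorithm that distinguishes $(X,X\beta+\sigma\xi)$ from $(X,\xi)$ with advantage $\Omega(1/\log B)$, using $n^\gamma(s\log B)^{O(1)}$ observations.*

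**Proof** We use a hybrid argument. Take $r=\lceil c\log B\rceil$ independent instances $(X^{(t)},\beta^{(t)})$, with $c$ large in terms of $\sigma$. Place the matrices side by side, and define
$$Y_a=\sum_{t\le a}\sigma^{t-1}X^{(t)}\beta^{(t)}+\sigma^a\xi\qquad(0\le a\le r).$$
Apply the test with parameters $(rn,rs,B^2)$. Thanks to least squares, we may assume that it uses at most $2rn$ observations. With probability $1-o(1)$, all columns then have norm at most $B^2$, and $\sigma^r\|\xi\|\le B^{-14}$. So the acceptance probabilities on $Y_r$ and $Y_0$ differ by at least $0.7$.

Given a challenge $(X,Y)$, choose $a\in\{1,\dots,r\}$ uniformly, put $X^{(a)}=X$, and sample the other instances. Run the test on
$$\sum_{t<a}\sigma^{t-1}X^{(t)}\beta^{(t)}+\sigma^{a-1}Y .$$
This is $Y_a$ in one case and $Y_{a-1}$ in the other, so the advantage is at least $0.7/r$. ∎

### 3.6. Application to almost linear-time solvers

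**Theorem 10** *Fix $h\ge3$, and let $\delta>0$ be small enough in terms of $h$. A binary solver running in time $O(K^{1+\delta}2^{\delta k})$ gives an algorithm for cancelling rows running in time $n^{1+O(h\delta)}$. Under Hypothesis C, there is therefore a $\delta>0$ for which no such solver exists.*

**Proof** Take $L=\lceil4\log_2n\rceil$. Theorem 3, with $K=O(n\log n)$ and $k=O(h\log n)$, gives an integer solver $\mathcal A$ for $h$-sparse $n\times n$ games. Its running time is $\tau=n^{1+O(h\delta)}\le n^{3/2}$ for large $n$.

Cut the input into $n\times n$ blocks, and permute the rows of each block independently and uniformly. The resulting blocks are independent, and they are either all null or all planted. Within a block, $I$ denotes the permuted planted set.

*Building a game.* Given a block $Z$, choose a uniform set $J$ of $h$ columns. Define $A_{ij}=Z_{ij}+n^{-2}$ for $j\notin J$. In each row, fill the positions in $J$ with a fresh cancelling tuple, minus $n^{-2}$ in every coordinate. Let $M=\lfloor n^3A\rfloor$, clipped to $[-2^L,2^L]$. Clipping occurs with probability $o(1)$.

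If $Z$ is planted and there is no clipping, then
$$\sum_{i\in I}M_{ij}\ge h(n-1)>0\quad(j\notin J),\qquad \sum_{j\in J}M_{ij}\le-hn<0\quad(i\notin I).$$
By Lemma 1, replacing $M_{IJ}$ by $h\,\mathrm{Id}-\mathbf 1\mathbf 1^T$ gives a game with a unique NE, supported on $I$ and $J$. The runs of $\mathcal A$ on this game and on $M$ agree until a query falls in $I\times J$. So with probability at least $0.6-o(1)$, the run on $M$ either queries $I\times J$ or outputs $J$.

*Two short lists.* Let $\theta=\lceil n^{3/4}\rceil$, and consider the run on $M$.

- Let $\mathcal R$ consist of the first $\theta$ distinct rows in which a column of $J$ is queried, or of all such rows if there are fewer.
- Let $\mathcal C$ consist of the output columns and the columns queried at least $\theta/h$ times.

Both lists have size at most $2hn^{3/4}$, and $\mathcal C$ can be computed from the run without knowing $J$. If a query falls in $I\times J$ but $\mathcal R$ misses $I$, then $J$ has received $\theta$ queries, so $\mathcal C$ meets $J$.

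For planted $Z$, let $p_1=\Pr[\mathcal R\cap I\ne\emptyset]$ and $p_2=\Pr[\mathcal C\cap J\ne\emptyset]$. For null $Z$, let $p_0=\Pr[\mathcal C\cap J\ne\emptyset]$. We have shown that $p_1+p_2\ge0.57$ for large $n$. So one of $p_2-p_0$, $p_1$ and $p_0$ is at least $0.19$.

*Three tests.* We give one test for each case. Each uses a large constant number of fresh blocks.

1. Estimate the probability that $\mathcal C$ meets $J$, both on input blocks and on simulated null blocks. Accept if the first estimate exceeds the second by $0.1$. If $p_2-p_0\ge0.19$, this accepts a planted input with probability at least $0.99$.

2. Compute $\mathcal R$ on each block and undo the row permutation. Accept if some row belongs to five of the lists. If $p_1\ge0.19$ and the input is planted, then with probability at least $0.99$ the planted set meets at least $5h$ lists, and the test accepts.

3. On each block, run $\mathcal A$ on $\lfloor n^3(Z^T-n^{-2}\mathbf 1\mathbf 1^T)\rfloor$, clipped as before. The list $\mathcal C$ is now a list of rows of $Z$. Accept by the same rule as in test 2.

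To analyze test 3, compare $Z^T-n^{-2}\mathbf 1\mathbf 1^T$ for a planted block with the matrix $A$ built from a null block, identifying the planted set with $J$. Their laws differ only in that fewer than $n^2$ independent standard Gaussians are shifted by $2n^{-2}$. The total variation distance is thus at most $1/n$. If $p_0\ge0.19$, each list meets the planted set with probability at least $0.18$, and test 3 accepts with probability at least $0.99$.

On a null input, test 1 accepts with probability at most $0.01$. In tests 2 and 3, the lists are independent, and the random permutations ensure that each contains a given row with probability at most $2hn^{-1/4}$. These tests accept with probability $O(n\cdot n^{-5/4})=o(1)$.

Running all three tests, and accepting if any of them does, solves the problem in time $\tau\,\mathrm{polylog}\,n$. Entries are generated only when they are queried. ∎

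## 4. Conclusion

A sparse binary game can be solved in polynomial time by linear programming, or with few queries by the method of Maiti et al. (2023). Corollary 8 shows that achieving both at once would yield an efficient test for sparse regression under every design. Theorem 10 shows that, under Hypothesis C, the factor multiplying $K^{1+o(1)}$ in the optimal running time cannot be $2^{o(k)}$. Auger et al. (2014) achieve $2^{O(k\log k)}$, so their exponent is then optimal up to a factor $O(\log k)$.

**Practical relevance.** In the hard games, many actions outside the support are almost best responses. The results concern what a small support alone can guarantee. They do not restrict truncation methods on games in which unused actions are clearly worse.

**Extensions.** The proof of Theorem 10 only uses an integer solver with $k=h$. So under Hypothesis C, games with $O(\log K)$-bit payoffs cannot be solved in time $f(k)K^{1+o(1)}$ for any function $f$. The linear-time result for $k=1$ then does not extend to all constant support sizes.

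**Further work.** We have not derived Hypothesis R$_\gamma$ or Hypothesis C from a worst-case assumption. It also remains open whether the right dependence on $k$ is $2^{\Theta(k)}$ or $k^{\Theta(k)}$, or lies in between.
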